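\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{asm}{Assumption}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\spn}[1]{\lVert #1\rVert_{\mathrm{sp}}}
\newcommand{\fro}[1]{\lVert #1\rVert_{\mathrm{F}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Rad}{Rad}
\renewcommand{\hat}{\widehat}

\title{Invert or Minimize? A Short Proof of the Excess Risk Bound
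for Preference-Calibrated Active Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preference-Calibrated Active Learning (PCAL), due to Dong, Hou, Wu and Zhang,
divides an annotation budget between labels and preferences by minimizing an
estimated variance. Its main theorem bounds the excess variance of the learned
policy. We give a short proof by treating the variance as the value of a least
squares problem. The proof needs neither entrywise estimates nor a perturbation
bound for matrix inverses, and it removes one assumption and one error term.
The printed theorem needs two corrections: its Rademacher complexity must carry
a weight, and the dimension cannot grow much faster than the square root of the
pilot sample size. We show by counterexamples that it is false without either
correction. With them, we recover its exponent and its linear dependence on the
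dimension, for every class of policies.
\end{abstract}

\section{Introduction}
When two AI models predict the same outcome, a human can either supply the true
outcome or say which prediction is better. The first answer is more informative
and the second is cheaper. \citet{dong2026} proposed PCAL to decide how often to
buy each. The method uses a pilot sample to estimate the asymptotic variance of
the final estimator as a function of the acquisition policy, and then minimizes
this estimate within the budget.

The main theorem of that paper, Theorem~4.1, says that the learned policy is
nearly as good as the best affordable one. Both the efficiency guarantee and the
robustness guarantee of PCAL are deduced from it. Its proof is long because the
variance contains the inverse of an estimated matrix. That proof truncates
matrices entry by entry, estimates the remainders with incomplete gamma
functions, applies a perturbation lemma twice, and intersects seventeen events.
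This leads to our question:
\begin{center}
\textit{Can the learned policy be analyzed as an ordinary empirical risk minimizer?}
\end{center}

It can. The inverse comes from optimizing a matrix of regression coefficients.
If that matrix is kept as a variable, the criterion is a plain sample average.
This observation gives three results.
\begin{itemize}
\item We prove the excess risk bound (Theorem~\ref{thm:main}) by completing a
square and controlling two suprema. The covariate-agnostic theorem of
\citet{dong2026} is a special case.
\item We show that the statement cannot be proved exactly as printed, because it
is false. One counterexample concerns the complexity term, for which our
correction is sharp up to a constant. The other concerns the dimension, for which
our correction has the sharp power of the sample size.
\item We extend the argument to augmentation functions that change with the
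policy. The original assumptions and proof hold these functions fixed.
\end{itemize}

\subsection{Related Work}
The closest work is \citet[Appendix~B.3]{dong2026}, the only earlier proof that we
know. We keep its use of a budget slack to make the optimal policy empirically
feasible, and its use of Markov's inequality for the nuisance error. The
underlying estimator combines augmented inverse probability weighting
\citep{robins1994} with a variance-minimizing coefficient as in \citet{miao2023}.

Treating a sampling design and control variate coefficients as joint variables is
an established idea. \citet{he2014} do so for mixture importance sampling, and
\citet{gupta2026} for A/B tests. \citet{belomestny2017} bound the excess risk of
empirical variance minimization.

Our probabilistic tools are also known. The martingale decomposition of a norm is
due to \citet{yurinskii1974}, and we use it as in \citet[Section~5]{pinelis1994}.
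Writing a product as a difference of squares, so that the contraction principle
of \citet{ledoux1991} applies, is a device found in \citet{desalvo2015}.
Multipliers that depend on the covariates are known to be delicate; see
\citet[Section~2]{han2019}. The localization in Appendix~\ref{app:dep} is the usual
convexity argument \citep{hjort1993}. Our contribution is the reduction of the
PCAL theorem to these tools, together with the counterexamples.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\spn{\cdot}$ and $\fro{\cdot}$ for the
spectral and Frobenius norms, $\|\cdot\|_p$ for the $L^p$ norm, and $B^+$ for the
Moore--Penrose inverse. Given independent $Z_1,\dots,Z_m$ with law $P$, the
expectation and sample mean of $f$ are $Pf$ and $P_mf$. With independent uniform
signs $\varepsilon_i$, set
\[
\Rad(\gH)=\E\sup_{f\in\gH}\frac1m\sum_{i=1}^m\varepsilon_if(Z_i).
\]
As usual, suprema are assumed measurable and minimizing policies are assumed to
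exist.

\subsection{Organization}
Section~\ref{sec:problem} recalls the problem, and Section~\ref{sec:method} gives
its least squares form. Section~\ref{sec:theory} states the bounds,
Section~\ref{sec:counter} the counterexamples, and Section~\ref{sec:discussion} the
remaining limitations. All proofs are in the appendix. The main one is
Appendix~\ref{app:main}.

\section{Problem Formulation}
\label{sec:problem}

\subsection{Data Setup}
A complete observation is $Z=(X,Y,W_1,W_2,V)$. The part $U=(X,W_1,W_2)$, which
holds the covariates and the two predictions, is free. The preference $V$ costs
$1$, and the pair $(Y,V)$ costs $\rho>1$. A \emph{policy}
$\alpha(U)=(\alpha_1,\alpha_2,\alpha_3)$ gives the probabilities of buying $(Y,V)$,
only $V$, or nothing. Fix $a\in(0,1]$, and let $\gF_2$ be the class of policies
with $\alpha_1\ge a$. We optimize over an arbitrary fixed class
$\gF\subseteq\gF_2$. The original theorem has $\gF=\gF_2$.

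Let $\psi,\phi_1,\phi_2,\phi_3$ be fixed functions of $Z$ with values in $\R^d$.
In PCAL, $\psi$ is the full-data influence function and the $\phi_j$ are limiting
augmentation functions, possibly misspecified. (Our $a,\psi,\phi_j$ are the
$\underline\alpha,\psi_1,\widetilde\phi_j$ of \citealp{dong2026}.) An i.i.d.\ pilot
sample of size $n_0=2m$ is cut in half. The first half produces estimates
$\hat\psi,\hat\phi_j$. The second half is $Z_1,\dots,Z_m$.

\subsection{The Allocation Problem}
The risk of a policy is
\begin{gather*}
\gL(\alpha)=P\bigl[|\psi|^2/\alpha_1\bigr]-\Tr\bigl(AB_\alpha^+A^\top\bigr),\\
A=P[\psi\phi_1^\top],\qquad
B_\alpha=P\Bigl[\sum_{j=1}^3\alpha_j\phi_j\phi_j^\top\Bigr].
\end{gather*}
Define $\hat\gL,\hat A,\hat B_\alpha$ in the same way from
$P_m,\hat\psi,\hat\phi_j$. The pseudoinverse only serves to make $\hat\gL$ always
defined; both matrices are invertible on the event of Theorem~\ref{thm:main}.
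For a budget $\tau$ and a slack $\delta>0$, let
\begin{align*}
\alpha^*&\in\arg\min\{\gL(\alpha):\alpha\in\gF,\ P[\rho\alpha_1+\alpha_2]\le\tau\},\\
\hat\alpha&\in\arg\min\{\hat\gL(\alpha):\alpha\in\gF,\
P_m[\rho\alpha_1+\alpha_2]\le\tau+\delta\}.
\end{align*}
The quantity to be bounded is the excess risk $\gE=\gL(\hat\alpha)-\gL(\alpha^*)$.

\section{Method}
\label{sec:method}
For $M\in\R^{d\times d}$, define the loss
\begin{align}
\ell_{\alpha,M}
&=\frac{|\psi+\alpha_1M\phi_1|^2}{\alpha_1}+\alpha_2|M\phi_2|^2+\alpha_3|M\phi_3|^2
\label{eq:squares}\\
&=\frac{|\psi|^2}{\alpha_1}+2\psi^\top M\phi_1+\sum_{j=1}^3\alpha_j|M\phi_j|^2,
\label{eq:expanded}
\end{align}
and define $\hat\ell_{\alpha,M}$ likewise from $\hat\psi,\hat\phi_j$.

\begin{prop}[Least Squares Form]
\label{prop:ls}
With $M_\alpha=-AB_\alpha^+$,
\[
P\ell_{\alpha,M}=\gL(\alpha)+\Tr\bigl((M-M_\alpha)B_\alpha(M-M_\alpha)^\top\bigr).
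\]
Hence $\gL(\alpha)=\min_MP\ell_{\alpha,M}$ and $0\le\gL(\alpha)\le P|\psi|^2/a$.
The same holds for the empirical quantities.
\end{prop}

\begin{rem}
It now suffices to compare $P_m\hat\ell_{\alpha,M}$ with $P\ell_{\alpha,M}$ for
bounded $M$. Every term of \eqref{eq:expanded} is a Lipschitz function of one
coordinate of $\alpha$, multiplied by a quadratic form in the stacked vector
\[
\zeta=(\psi,\phi_1,\phi_2,\phi_3)\in\R^{4d}.
\]
One estimate therefore covers all the terms, and tails enter only through the
scalar $h=|\zeta|^2/d$.
\end{rem}

\section{Theoretical Analysis}
\label{sec:theory}

\subsection{Excess Risk of the Learned Policy}
We use Assumptions 4.1(i), 4.2 and 4.3 of \citet{dong2026}. Their boundedness
Assumption 4.1(ii), with its constant $K_1$, is not needed.

\begin{asm}[Stability]
\label{asm:stable}
If $G$ is any of the five matrices $\psi\psi^\top$, $\psi\phi_1^\top$,
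$\phi_j\phi_j^\top$, and $\hat G$ is its plug-in estimate, then
$\E P\spn{\hat G-G}\le\epsilon_{n_0}$.
\end{asm}

\begin{asm}[Non-degeneracy]
\label{asm:nondeg}
$P[\phi_1\phi_1^\top]\succeq K_2I$ and $\spn{A}\le K_3$, where $K_2,K_3>0$.
\end{asm}

\begin{asm}[Sub-Weibull Tails]
\label{asm:tails}
For some $\beta,K_4>0$, every coordinate $\xi$ of $\zeta$ satisfies
$P\exp(|\xi/K_4|^\beta)\le2$.
\end{asm}

The plain and weighted Rademacher complexities of $\gF$ are
\[
\gR=\max_j\Rad\{\pm\alpha_j:\alpha\in\gF\},\qquad
\gR^h=\max_j\Rad\{\pm h\alpha_j:\alpha\in\gF\}.
\]
We also set $\kappa=(K_2+2K_3)/(aK_2)$ and $\sigma=8K_4^2\beta^{-2/\beta}$.

\begin{thm}[Excess Risk]
\label{thm:main}
Let Assumptions \ref{asm:stable}--\ref{asm:tails} hold, let
$d\log^{2/\beta}(ed)\le\sqrt{n_0}$, and let $0<\delta\le K_2/4$. There is
$c=c(\rho,\beta,K_4)>0$ such that, with probability at least
\begin{equation}
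\label{eq:prob}
1-8d\exp\bigl(-c\min\{n_0^{\beta/8},\sqrt{n_0}\,\delta^2\}\bigr)
-5\epsilon_{n_0}/\delta,
\end{equation}
we have
\[
\gE\le240\,\kappa^2d\,(\delta+\gR^h).
\]
\end{thm}

The next statement uses the plain complexity and allows every slack.

\begin{cor}
\label{cor:plain}
Let Assumptions \ref{asm:stable}--\ref{asm:tails} hold and
$d\log^{2/\beta}(ed)\le\sqrt{n_0}$. Each of the following holds with probability
at least \eqref{eq:prob}.
\begin{enumerate}
\item[(i)] For any $\delta>0$,
$\ \gE\le C(a,\beta,K_2,K_3,K_4)\,d\,\bigl(\delta+\gR\log^{2/\beta}(e/\gR)\bigr)$.
\item[(ii)] If $\delta\le K_2/4$ and $\gR\log^{2/\beta}(e/\gR)\le n_0^{-1/4}$, then
$\gE\le480\,\kappa^2d\,\delta$.
\end{enumerate}
\end{cor}

\begin{rem}[Comparison with the printed theorem]
Theorem~4.1 of \citet{dong2026} asserts that
\begin{equation}
\label{eq:printed}
\gE\le C(a,\beta,K_2,K_3)\,d\,\Bigl(\delta+\gR_{n_0/2}(\gF_2)
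+n_0^{1/4}\exp\bigl(-C(K_4,\beta)n_0^{\beta/8}\bigr)\Bigr).
\end{equation}
Its probability is \eqref{eq:prob} with $12d^2$ in place of $8d$ and with
$c=c(\rho,a,\beta,K_1,K_4)$. Its proof assumes that $\delta<\min\{K_2/4,K_3\}$ and
that $n_0$ is sufficiently large. Theorem~\ref{thm:main} has the same exponent, a
smaller prefactor, no third term, and constants that depend on fewer parameters.
It departs from \eqref{eq:printed} in two places.

First, the original proof applies a uniform law to functions of the policy
\emph{multiplied by} products of coordinates of $\zeta$, but records their
complexity as $\gR_{n_0/2}(\gF_2)$. We keep the multiplier, as $\gR^h$.
Proposition~\ref{prop:log} shows that it cannot be dropped in general. It can be
dropped for large $n_0$ whenever $\gR=O(n_0^{-\nu})$ with $\nu>1/4$, since
Corollary~\ref{cor:plain}(ii) then gives \eqref{eq:printed} with the plain
complexity.

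Second, the printed statement does not restrict $d$. Its proof bounds the spectral
norm of a matrix by its largest entry, which is invalid for $d>1$.
Proposition~\ref{prop:dim} shows that the power $\sqrt{n_0}$ in our restriction
cannot be raised. For $d=1$ the restriction is empty.
\end{rem}

\subsection{The covariate-agnostic case}
Let $\gF_3$ consist of the constant policies in $\gF_2$ with
$\rho\alpha_1+\alpha_2=\tau$.

\begin{cor}
\label{cor:mcar}
Under the hypotheses of Theorem~\ref{thm:main} with $\gF=\gF_3$, we have
$\gE\le480\,\kappa^2d\,\delta$ with probability at least \eqref{eq:prob}.
\end{cor}

This is the bound in Theorem~4.2 of \citet{dong2026} with two of its three terms
removed.

\subsection{Policy-dependent augmentation}
In PCAL, the $\phi_j$ are built from two regression functions $\psi_2,\psi_3$ and
a policy. With $\gamma=\alpha_1+\alpha_2$, $\lambda_2=1/\alpha_1-1/\gamma$ and
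$\lambda_3=1/\gamma-1$, the formulas are
\begin{equation}
\label{eq:phi}
\phi_1=-\lambda_2\psi_2-\lambda_3\psi_3,\qquad
\phi_2=\psi_2/\gamma-\lambda_3\psi_3,\qquad
\phi_3=\psi_3.
\end{equation}
One may wish to recompute $\phi_j$ and $\hat\phi_j$ from \eqref{eq:phi} at each
candidate policy. The same method handles this version.

\begin{prop}
\label{prop:dep}
Define $\gL$ and $\hat\gL$ with $\phi_j,\hat\phi_j$ recomputed in this way, and
take $\zeta=(\psi,\psi_2,\psi_3,0)$. Suppose that Assumption~\ref{asm:tails} holds,
that Assumption~\ref{asm:stable} holds for $\psi\psi^\top$, $\psi\psi_k^\top$,
$\psi_k\psi_k^\top$ $(k=2,3)$, and that Assumption~\ref{asm:nondeg} holds at
$\alpha^*$ and almost surely at $\hat\alpha$. Let $d\le\sqrt{n_0}$,
$\delta\le K_2/4$ and $b=260\,a^{-2}\kappa^2d(\delta+\gR^h)$. With probability at
least \eqref{eq:prob}, where $c$ may now also depend on $a$,
\[
\gE\le2b\quad\text{if }2b<aK_2,\qquad\qquad
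\gE\le\frac{2d\sigma}{a^2K_2}\,b\quad\text{otherwise}.
\]
\end{prop}

\section{Counterexamples}
\label{sec:counter}
Both examples concern the estimation of a mean. They have finitely many covariate
values, $\gF=\gF_2$, $\hat\psi=\psi$ and $\hat\phi_j=\phi_j$. They satisfy all
hypotheses of the printed theorem with $\epsilon_{n_0}=0$, and the parameters
$\rho,a,\beta,K_1,\dots,K_4$ stay fixed as $n_0=2m\to\infty$. Their $\phi_j$ have
the form \eqref{eq:phi} at the policy $(\frac12,0,\frac12)$. The conclusions hold
however ties in the definition of $\hat\alpha$ are broken.

\subsection{The Complexity Term}
\begin{prop}
\label{prop:log}
Fix $\beta>0$ and $K_4\ge(\log2)^{-1/\beta}$, and put $q=m^{-1/8}$, $\delta=q/10$.
There is a sequence of problems with $d=1$ and $\gR\le2q$ in which
\[
\Pr\bigl(\gE\ge K_4^2\,q\log^{2/\beta}(1/q)\bigr)\to1.
\]
\end{prop}

With the plain complexity, \eqref{eq:printed} would give $\gE=O(q)$ with
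probability tending to one. So it fails, even if its constant may depend on $K_4$.
The lower bound has the same order as Corollary~\ref{cor:plain}(i).

\subsection{The Dimension}
\begin{prop}
\label{prop:dim}
Fix $\nu\in(1/2,1)$ and $\delta\in(0,1/20]$. There is a sequence of problems with
$d\asymp m^\nu$, $\beta=4$, $K_2=K_3=1$ and $\gR+\gR^h\to0$ in which, for large $m$,
\[
\Pr(\gE\ge d/4)\ge\tfrac12e^{-2m/d}.
\]
\end{prop}

For a small enough fixed $\delta$, \eqref{eq:printed} with either complexity would
bound this probability by $12d^2e^{-c\delta^2\sqrt{n_0}}$. That is impossible,
because $m/d=o(\sqrt{n_0})$.

\section{Conclusion and Discussion}
\label{sec:discussion}
PCAL chooses its policy by empirical risk minimization over pairs $(\alpha,M)$,
and its excess risk bound follows quickly from that description. We have neither
used nor reproved the influence function and asymptotic normality results of
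\citet{dong2026}, which give $\gL$ its meaning as a variance.

Three limitations remain. We have not determined whether the logarithm in the
restriction on $d$ is needed. Proposition~\ref{prop:dep} loses a factor $d$ when
the error is not small. Finally, the complexity of the full class $\gF_2$ does not
tend to zero when $a<1$ and $U$ has no atoms. With continuous covariates the bound
is therefore useful only for a smaller class, which is why we allow any $\gF$.

\clearpage
\appendix
\begin{center}
{\Large\bfseries Supplementary Appendix}
\end{center}

\noindent
Appendix~\ref{app:aux} states the tools. Appendices~\ref{app:aware}
and~\ref{app:agnostic} prove the upper bounds, and Appendix~\ref{app:counter}
constructs the counterexamples. No result of \citet{dong2026} is used.

\section{Auxiliary Lemmas}
\label{app:aux}

\begin{lem}[Symmetrization and contraction; {\citealp[Lemmas 26.2 and 26.9]{ssbd2014}}]
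\label{lem:rad}
Let $\gH$ have an integrable envelope. Then
$\E\sup_{f\in\gH}(P_m-P)f\le2\Rad(\gH)$. If $\varphi_z$ is $L$-Lipschitz on an
interval containing $\{f(z):f\in\gH\}$ for each $z$, then
$\Rad\{z\mapsto\varphi_z(f(z)):f\in\gH\}\le L\Rad(\gH)$.
\end{lem}

\begin{lem}[Rosenthal--Burkholder inequality; {\citealp[Theorem 4.1]{pinelis1994}}]
\label{lem:rosenthal}
There is an absolute constant $C_0$ such that, for real martingale differences
$\xi_1,\dots,\xi_m$ and $t\ge2$,
\[
\Bigl\|\sum_i\xi_i\Bigr\|_t\le C_0\Bigl(\sqrt t\,
\Bigl\|\Bigl(\sum_i\E_{i-1}\xi_i^2\Bigr)^{1/2}\Bigr\|_t
+t\,\bigl\|\max_i|\xi_i|\bigr\|_t\Bigr).
\]
\end{lem}
\noindent Pinelis credits this real-valued case to Hitczenko. The next lemma is
needed only when $d>n_0^{1/4}$.

\begin{lem}[Matrix Chernoff bound; {\citealp[Theorem 1.1]{tropp2012}}]
\label{lem:chernoff}
Let $G_1,\dots,G_m$ be independent symmetric $d\times d$ matrices with
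$0\preceq G_i\preceq LI$, and let $\mu=\lambda_{\min}(\sum_i\E G_i)$. For $0<s<1$,
\[
\Pr\Bigl(\lambda_{\min}\Bigl(\sum_iG_i\Bigr)\le(1-s)\mu\Bigr)\le d\,e^{-s^2\mu/(2L)}.
\]
\end{lem}

\begin{lem}
\label{lem:moments}
Under Assumption~\ref{asm:tails}, for $p\ge1$ and $T_p=e\sigma p^{2/\beta}$,
\[
\|h\|_p\le\sigma p^{2/\beta},\qquad P[h\ind\{h>T_p\}]\le T_pe^{-p}.
\]
\end{lem}
\begin{proof}
The inequality $x^s\le(s/e)^se^x$ with $s=2p/\beta$ gives
$\|\xi^2\|_p\le2K_4^2(p/\beta)^{2/\beta}$ for each of the $4d$ coordinates $\xi$ of
$\zeta$. Summing gives the first bound. The second follows from
$h\ind\{h>T_p\}\le T_p(h/T_p)^p$.
\end{proof}

\section{Proofs for the Covariate-Aware Case}
\label{app:aware}

\subsection{Proof of Proposition~\ref{prop:ls}}
If $B_\alpha v=0$, then $\phi_1^\top v=0$ almost surely, so $Av=0$. Hence
$M_\alpha B_\alpha=-A$. By \eqref{eq:expanded},
\[
P\ell_{\alpha,M}=P[|\psi|^2/\alpha_1]+2\Tr(MA^\top)+\Tr(MB_\alpha M^\top),
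\]
and completing the square gives the identity. The two bounds on $\gL$ come from
\eqref{eq:squares} and from $M=0$. The argument applies equally to
$P_m,\hat\psi,\hat\phi_j$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
Put
\[
t=c\min\{n_0^{\beta/8},\sqrt{n_0}\,\delta^2\},\qquad
u=d\delta n_0^{-1/4}\le\sqrt d\,\delta,
\]
where $c\le\rho^{-2}$ will be chosen small. We may assume $t\ge2$, since otherwise
\eqref{eq:prob} is negative. Then $n_0^{-1/4}\le\sqrt c\,\delta$. Note also that
$\delta\le K_2\le Ph\le\sigma$ and $\kappa\ge1/a\ge1$. Constants $C$ depend only on
$\beta$ and $K_4$.

Call $a^2/\alpha_1,\ 1,\ \alpha_1,\ \alpha_2,\ \alpha_3$ the five \emph{weights}.
Each is a $1$-Lipschitz, $[0,1]$-valued function $g(\alpha_j)$ of one coordinate.
Define
\[
D=\max_g\ \sup_{\alpha\in\gF,\ \spn{N}\le1}
\bigl|(P_m-P)[g(\alpha_j)\,\zeta^\top N\zeta]\bigr|,
\qquad
D_0=\fro{(P_m-P)[\zeta\zeta^\top]}.
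\]

\paragraph{Step 1: Means.}
Let $\eta=(P|\zeta|^4/m)^{1/2}$, so that $\eta\le Cdn_0^{-1/2}\le C\sqrt c\,u$.
Computing second moments gives $\E D_0\le\eta$ and
$\E\fro{m^{-1}\sum_i\varepsilon_i\zeta(Z_i)\zeta(Z_i)^\top}\le\eta$.

Fix a weight, and write $w=|\zeta|^2$, $x=w\,g(\alpha_j)$ and $y=\zeta^\top N\zeta$.
Since $x$ is a $1$-Lipschitz function of $w\alpha_j$, contraction gives
$\Rad\{x\}\le d\gR^h$. Since $\fro N\le2\sqrt d$, we have
$\Rad\{y\}\le2\sqrt d\,\eta$. Now $|x|,|y|\le w$ and, with $0/0=0$,
\[
g(\alpha_j)\,y=\frac{(x+y)^2-(x-y)^2}{4w}.
\]
The maps $s\mapsto\pm s^2/(4w)$ are $1$-Lipschitz on $[-2w,2w]$, so contraction
gives $\Rad\{g(\alpha_j)y\}\le2\Rad\{x\}+2\Rad\{y\}$. This class is closed under a
change of sign. Symmetrizing and summing over the weights, we get
\[
\E D\le20d\gR^h+40\sqrt d\,\eta.
\]

\paragraph{Step 2: Fluctuations.}
Let $S$ be $D$ or $D_0$. Let $S^{(i)}$ be its value when $Z_i$ is replaced by an
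independent copy $Z_i'$, so that $|S-S^{(i)}|\le d\,(h(Z_i)+h(Z_i'))/m$. Then
$S-\E S$ is the sum of the martingale differences
$\xi_i=\E[S-S^{(i)}\mid Z_1,\dots,Z_i]$, and $|\xi_i|\le d\,(h(Z_i)+Ph)/m$.
With $p=n_0^{\beta/8}\ge t$, Lemma~\ref{lem:moments} gives
\[
\bigl\|\max_ih(Z_i)\bigr\|_t\le m^{1/p}\|h\|_p\le e^{8/\beta}\sigma n_0^{1/4}.
\]
Also $\sum_i\E_{i-1}\xi_i^2\le4d^2\|h\|_2^2/m$. By Lemma~\ref{lem:rosenthal},
\[
\|S-\E S\|_t\le Cd\bigl(\sqrt{t/n_0}+t\,n_0^{-3/4}\bigr)\le C(\sqrt c+c\delta)\,u.
\]
Choose $c$ so small that this is at most $u/(2e)$ and that $\eta\le u/80$. Markov's
inequality gives $\Pr(S>\E S+u/2)\le e^{-t}$. Thus, except with probability
$2e^{-t}$,
\begin{equation}
\label{eq:dev}
D_0\le u,\qquad D\le d(\delta+20\gR^h).
\end{equation}

\paragraph{Step 3: Three more events.}
Let $r$ be the sum of the five errors $\spn{\hat G-G}$ in
Assumption~\ref{asm:stable}. We also require
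\begin{equation}
\label{eq:events}
P_m[\rho\alpha_1^*+\alpha_2^*]\le\tau+\delta,\qquad
P_mr\le\delta,\qquad
P_m[\phi_1\phi_1^\top]\succeq\tfrac34K_2I.
\end{equation}
By Hoeffding's inequality, the first fails with probability at most
$e^{-n_0\delta^2/\rho^2}\le e^{-t}$. By sample splitting and Markov's inequality,
the second fails with probability at most $5\epsilon_{n_0}/\delta$. If
$d\le n_0^{1/4}$, the third follows from $D_0\le u\le\delta$.

For larger $d$, take $p=C\log(ed\sigma/K_2)\ge1$ with $C$ so large that
$dT_pe^{-p}\le K_2/8$. The matrix $\phi_1\phi_1^\top\ind\{h\le T_p\}$ has norm at
most $dT_p$, and by Lemma~\ref{lem:moments} its mean is at least $\frac78K_2I$.
By Lemma~\ref{lem:chernoff} with $s=1/7$, the third condition fails with
probability at most $d\exp(-mK_2/(112\,dT_p))$. Since $K_2\le\sigma$, we have
$dK_2T_p\le Cd\log^{2/\beta}(ed)\le C\sqrt{n_0}$. So this probability is at most
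$d\exp(-\sqrt{n_0}K_2^2/C)\le de^{-t}$ for small $c$.

Hence \eqref{eq:dev} and \eqref{eq:events} hold together with probability at least
\eqref{eq:prob}. Assume that they do.

\paragraph{Step 4: Comparison.}
Let $\spn M\le\kappa$. Reading \eqref{eq:expanded} term by term, and using
$|\Tr(NG)|\le d\spn N\spn G$ for $d\times d$ matrices, we find
\[
|(P_m-P)\ell_{\alpha,M}|\le(a^{-2}+2\kappa+3\kappa^2)D\le6\kappa^2D,\qquad
|\hat\ell_{\alpha,M}-\ell_{\alpha,M}|\le2\kappa^2d\,r.
\]
Therefore, for all $\alpha\in\gF$ and $\spn M\le\kappa$,
\begin{equation}
\label{eq:uniform}
|P_m\hat\ell_{\alpha,M}-P\ell_{\alpha,M}|\le\Delta:=\kappa^2d(8\delta+120\gR^h).
\end{equation}
We have $B_\alpha\succeq aK_2I$. By \eqref{eq:dev} and \eqref{eq:events},
\[
\hat B_\alpha\succeq aP_m[\hat\phi_1\hat\phi_1^\top]\succeq\tfrac12aK_2I,\qquad
\fro{\hat A-A}\le\sqrt d\,P_mr+D_0\le2\sqrt d\,\delta.
\]
So both $M^*=-AB_{\alpha^*}^{-1}$ and $M'=-A\hat B_{\hat\alpha}^{-1}$ have spectral
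norm at most $\kappa$. By Proposition~\ref{prop:ls},
\[
P_m\hat\ell_{\hat\alpha,M'}-\hat\gL(\hat\alpha)
=\Tr\bigl((\hat A-A)\hat B_{\hat\alpha}^{-1}(\hat A-A)^\top\bigr)
\le\frac{8d\delta^2}{aK_2}\le2\kappa^2d\delta.
\]
The policy $\alpha^*$ is empirically feasible by \eqref{eq:events}. Two uses of
\eqref{eq:uniform} now give
\begin{align*}
\gL(\hat\alpha)&\le P\ell_{\hat\alpha,M'}\le\hat\gL(\hat\alpha)+2\kappa^2d\delta+\Delta,\\
\hat\gL(\hat\alpha)&\le\hat\gL(\alpha^*)\le P_m\hat\ell_{\alpha^*,M^*}\le\gL(\alpha^*)+\Delta.
\end{align*}
Thus $\gE\le\kappa^2d(18\delta+240\gR^h)$. \qed

\subsection{Proof of Corollary~\ref{cor:plain}}
Split $h$ according to whether $h\le T_p$. Contraction and
Lemma~\ref{lem:moments} give $\gR^h\le T_p(\gR+e^{-p})$. Since $0<\gR\le1$, we may
take $p=\log(e/\gR)$, which yields
\[
\gR^h\le4\sigma\,\gR\log^{2/\beta}(e/\gR).
\]
This proves (i) for $\delta\le K_2/4$. For larger $\delta$,
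Proposition~\ref{prop:ls} gives $\gE\le d\sigma/a\le4\sigma d\delta/(aK_2)$ for
every sample. In (ii), we may again assume $t\ge2$. Then
$\gR^h\le4\sigma n_0^{-1/4}\le4\sigma\sqrt c\,\delta\le\delta$ for small $c$. \qed

\subsection{Proof of Proposition~\ref{prop:dep}}
\label{app:dep}
Proposition~\ref{prop:ls} concerns one policy at a time, so it still holds. If
$2b\ge aK_2$, the claim follows from $\gE\le d\sigma/a$. Suppose that $2b<aK_2$.

Expanding \eqref{eq:phi} gives
$\sum_j\alpha_j\phi_j\phi_j^\top=\lambda_2\psi_2\psi_2^\top+\lambda_3\psi_3\psi_3^\top$,
and hence
\[
\ell_{\alpha,M}=\frac{|\psi|^2}{\alpha_1}
+\sum_{k=2}^3\lambda_k\bigl(|M\psi_k|^2-2\psi^\top M\psi_k\bigr).
\]
Run Steps 1 and 2 with the weights $a^2/\alpha_1$, $a^2/(1-\alpha_3)$ and $1$, which
are again $1$-Lipschitz and $[0,1]$-valued. Since $|\phi_1|\le|\zeta|/a$, the bound
$\delta\le\sigma$ becomes $\delta\le\sigma/a^2$, and this affects only $c$. With
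probability at least \eqref{eq:prob}, we obtain \eqref{eq:dev} and the first two
conditions in \eqref{eq:events}. Then, for $\alpha\in\gF$ and $\spn M\le\kappa$,
\[
|P_m\hat\ell_{\alpha,M}-P\ell_{\alpha,M}|
\le13a^{-2}\kappa^2D+2a^{-1}\kappa^2d\delta\le b.
\]
Let $\alpha$ be $\alpha^*$ or $\hat\alpha$. We have
$\spn{M_\alpha}\le K_3/(aK_2)\le\kappa-1$, so the last display applies on the ball
$\fro{M-M_\alpha}\le1$. On its boundary, Proposition~\ref{prop:ls} gives
\[
P_m\hat\ell_{\alpha,M}\ge\gL(\alpha)+aK_2-b>\gL(\alpha)+b\ge P_m\hat\ell_{\alpha,M_\alpha}.
\]
The convex function $M\mapsto P_m\hat\ell_{\alpha,M}$ therefore attains its minimum
inside the ball. Hence $|\hat\gL(\alpha)-\gL(\alpha)|\le b$ at both policies, and
$\hat\gL(\hat\alpha)\le\hat\gL(\alpha^*)$ gives $\gE\le2b$. \qed

\section{Proofs for the Covariate-Agnostic Case}
\label{app:agnostic}

\subsection{Proof of Corollary~\ref{cor:mcar}}
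Every policy in $\gF_3$ meets both budget constraints. As before we may assume
$t\ge2$. For constant policies, $\gR^h\le\|h\|_2/\sqrt m=\eta/d\le\delta$, because
$\eta\le u/80$. Now apply Theorem~\ref{thm:main}. \qed

\section{Proofs for the Counterexamples}
\label{app:counter}
In both constructions $W_1=W_2=0$, $\rho=2$, and $\psi=Y$ has mean zero. We call
a value of $X$ a \emph{site}.

\subsection{Proof of Proposition~\ref{prop:log}}
Let $m=k^8$ with $k\to\infty$, so that $q=1/k$. Take $a=1/30$ and $\tau=2a+q/2$.
Give each site $1,\dots,qm$ probability $1/m$, and give the site $0$ probability
$1-q$. Let $\xi$ be independent of $X$, equal to $0$ with probability $1/2$ and to
$\pm1$ with probability $1/4$ each. Set
\[
s=K_4\log^{1/\beta}(1/q),\qquad Y=s\,\xi\,\ind\{X\ne0\},\qquad
-\phi_1=\phi_2=\phi_3=\ind\{X=0\}.
\]
Then $P\exp(|Y/K_4|^\beta)\le3/2$ and $A=\hat A=0$. The assumptions hold with
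$K_2=1/2$ and $K_3=1$, and
\[
\gL(\alpha)=P[Y^2/\alpha_1],\qquad
\hat\gL(\alpha)=P_m[Y^2/\alpha_1],\qquad
\gR\le m^{-1/2}+q\le2q.
\]
The policy with $\alpha_2=0$, $\alpha_1(0)=a$, and $\alpha_1=1/4$ elsewhere is
affordable. So $\gL(\alpha^*)\le2qs^2$.

Setting $\alpha_1=1$ wherever a nonzero $Y$ was sampled has empirical cost at least
\[
2a+2(1-a)P_m(Y\ne0)=2a+(1-a+o_p(1))\,q.
\]
With probability tending to one, this exceeds $\tau+\delta=2a+0.6q$, and so
$\hat\alpha_1<1$ at some such site $x'$. Call a nonzero site \emph{misleading} if it
was sampled, but only with $Y=0$. Then $\hat\alpha_1=a$ at every misleading site.
Otherwise, moving some budget from there to $x'$ would lower $\hat\gL$.

Each nonzero site is misleading with probability
\[
(1-1/(2m))^m-(1-1/m)^m\to e^{-1/2}-e^{-1}>1/5.
\]
Changing one observation changes the number of misleading sites by at most $2$. By
the Efron--Stein inequality, this number has variance at most $2m=o((qm)^2)$. So it
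is at least $qm/5$ with probability tending to one. In that case
\[
\gL(\hat\alpha)\ge\frac{qm}5\cdot\frac1m\cdot\frac{s^2}{2a}=3qs^2,
\]
and $\gE\ge qs^2$. \qed

\subsection{Proof of Proposition~\ref{prop:dim}}
Let $d$ run over powers of two, and take $m=\lceil d^{1/\nu}\rceil$, $a=1/4$ and
$\tau=3/2$. Let $H_1,\dots,H_d\in\{\pm1\}^d$ be the columns of a Hadamard matrix.
Take $X=(J,S)$ uniform on $\{1,\dots,d\}\times\{\pm1\}$, and set
\[
Y=SH_1,\qquad -\phi_1=\phi_3=H_J+SH_1/d,\qquad \phi_2=0.
\]
All coordinates are bounded by $2$, so Assumption~\ref{asm:tails} holds with
$\beta=4$ and $K_4=3$. Also $P[\phi_1\phi_1^\top]\succeq I$, and $A=-H_1H_1^\top/d$
has Frobenius norm $1$. Summing over the $2d$ sites gives $\gR\le\sqrt{2d/m}$, and
$h\le9$ gives $\gR^h\le9\gR$. The affordable policy $(\frac34,0,\frac14)$ shows that
$\gL(\alpha^*)\le4d/3$.

Condition on the event that none of $Z_1,\dots,Z_m$ has $J=1$. It has probability
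$(1-1/d)^m\ge e^{-2m/d}$. On the sample we now have $H_1^\top\phi_1=-S$. So the
feasible policy $(\frac12,\frac12,0)$ with $M=2H_1H_1^\top$ makes \eqref{eq:squares}
vanish at every sample point, and $\hat\gL(\hat\alpha)=0$. But wherever
\eqref{eq:squares} vanishes, $M\phi_3=Y/\alpha_1\ne0$, which forces $\alpha_3=0$.
The empirical budget constraint then gives $P_m\hat\alpha_1\le1/2+\delta$.

The conditioned sample is i.i.d.\ uniform on the remaining $2d-2$ sites, and $m/d$
grows like a power of $d$. By Chernoff's bound and a union bound, all these sites
have frequency $(1+o(1))/(2d)$ with conditional probability tending to one. In that
case the sampled values of $\phi_1$ span $\R^d$, so every $\hat B_\alpha$ is
invertible, and $P\hat\alpha_1\le1/2+\delta+o(1)\le3/5$. By Jensen's inequality,
\[
\gL(\hat\alpha)\ge\frac d{P\hat\alpha_1}-\frac{\fro A^2}{a}\ge\frac{5d}3-4.
\]
Hence $\gE\ge d/3-4\ge d/4$ for large $d$. \qed

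\end{document}
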